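\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Converse to Kalman's Theorem\\ for a Class of Lipschitz Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which systems $\dot X=A(X)+Bu$ have a global Riccati theory. The drift is smooth and globally Lipschitz, $B$ is constant, the Kalman distributions have constant rank, and the system is exactly controllable in every positive time. For one input, we prove that some running cost, quadratic in the control, gives a quasi-Riccati equation with a global solution through every terminal state and costate if and only if the system is globally feedback linearizable. This happens exactly when the system is triangular in orthonormal coordinates. For several inputs, linearizability follows if the property holds for a fixed state cost and every constant control weight. A single cost is then not enough: we construct a two-input system that has the property on every horizon and is nowhere linearizable by static feedback.
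\end{abstract}

\section{Introduction.}

We study the time-invariant system
\begin{equation}\label{sys}
\dot X(s)=A(X(s))+Bu(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
where $A:\R^n\to\R^n$ and $B\in\R^{n\times m}$ has rank $m$. The cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)&=\int_t^TL(X(s),u(s))\,ds+G(X(T)),\\
L(x,u)&=Q(x)+\ip{S(x)}u+\tfrac12\ip{R(x)u}u .
\end{aligned}
\end{equation}
Any such $L$, with $Q,S,R$ smooth and $R(x)$ symmetric and positive definite, will be called a \emph{running cost}. There are two associated problems.

\medskip\noindent
{\bf Problem (AQ).} Given $(t,x)$, minimize $J(t,x;u)$ over $u\in L^2(t,T;\R^m)$.

\medskip\noindent
{\bf Problem (AQ)$_0$.} Given $\tau>0$ and $x,y\in\R^n$, minimize $\int_0^\tau L(X,u)\,ds$ over the $L^2$ controls that steer $x$ to $y$ in time $\tau$.

\medskip
The infimum in the second problem is the \emph{transfer cost} $c_\tau(x,y)$. Both problems have the Hamiltonian
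$$H(x,p)=Q(x)+\ip p{A(x)}-\tfrac12\big\langle R(x)^{-1}(B^Tp+S(x)),\,B^Tp+S(x)\big\rangle .$$
An \emph{extremal} is a solution of the optimality system
\begin{equation}\label{ham}
\dot X=H_p(X,Y),\qquad \dot Y=-H_x(X,Y),
\end{equation}
and its control is $u=-R(X)^{-1}(B^TY+S(X))$. The substitution $Y=P(s,X)$ gives the \emph{quasi-Riccati equation}
\begin{equation}\label{qr}
P_t+P_xH_p(x,P)+H_x(x,P)=0,\qquad (t,x)\in[0,T]\times\R^n .
\end{equation}
By a \emph{global solution} we mean a $C^1$ solution on this whole set with $P_x$ symmetric. If $P(T,\cdot)=G_x$, it provides the optimal feedback for Problem (AQ).

For a controllable linear system with $L=\frac12\ip{Ru}u$, Kalman's theory \cite{Kalman} gives the following two properties.

\medskip\noindent
{\bf(R)} For all $y,\lambda\in\R^n$, equation \eqref{qr} has a global solution with $P(T,y)=\lambda$.

\medskip\noindent
{\bf(B)} For all $x,y\in\R^n$ and $\tau\in(0,T]$, there is exactly one extremal with $X(0)=x$ and $X(\tau)=y$.

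\medskip
You \cite{You} developed the quasi-Riccati equation for linear systems with convex costs. Wang and Yong \cite{WY} took up nonlinear drifts, proposed sufficient conditions for solvability, and asked whether the equation can always be solved. For a single terminal cost the answer reveals little about the system. If $Q=S=G=0$, then $P=0$ is a solution for every drift. In the other direction, $\dot X=u$ with $L=\frac12u^2$ gives Burgers' equation, whose solution breaks down for $G=\cos x$ and $T\ge1$.

We therefore ask for which \emph{systems} Kalman's theory survives. Property (R) is a weak way to say that it does. It holds, for example, if \eqref{qr} is solvable for all the penalties $G(x)=\frac12|x-\theta|^2$, or for all such penalties in some other global coordinates.

Let $A$ be smooth and globally Lipschitz, and let the Kalman distributions have constant rank; these are hypotheses (H1) and (H2) below. We prove three main results.

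\begin{itemize}
\item Let $m=1$. The system is exactly controllable in every positive time and has property (R) for \emph{some} running cost if and only if it is globally feedback linearizable. This holds if and only if it is triangular in suitable orthonormal coordinates. Property (B) for some coercive running cost is also equivalent, and so is finiteness and continuity of the transfer cost (Theorem \ref{main}; the coercivity required is stated in Definition \ref{proper}).

\item Let $m$ be arbitrary and let the system be exactly controllable in every positive time. Fix $Q$ bounded below. If (R) or (B) holds for $L=Q(x)+\frac12\ip{Ru}u$ with every constant $R>0$, then the system is globally feedback linearizable (Theorem \ref{multi}).

\item For $m=2$, one running cost does not suffice. There is an analytic system with a convex running cost that has both (R) and (B) for every $T$, and that is not linearizable by static feedback on any open set (Theorem \ref{two}).
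\end{itemize}

For analytic Lipschitz systems with one input, we also derive a triangular form from finiteness and continuity of the transfer cost without the rank hypothesis (Theorem \ref{analytic}).

Much of the earlier work concerns a fixed problem or a generic one. Byrnes and Frankowska \cite{BF} and Caroff and Frankowska \cite{CF} related uniqueness of optimal controls, absence of shocks, and Riccati equations along extremals. Regularity of the value function on large sets is studied in \cite{BB,BMN}, and continuity of the transfer cost in \cite{AL,Trelat}. Closer in spirit to our question are the results of Pighin \cite{Pighin} and of Christof and Hafemeyer \cite{CH}. They obtain nonuniqueness for nonlinear systems by choosing the target in a tracking functional. In our single-input theorem the running cost is arbitrary and cannot be adjusted, and the systems that remain need not be linear.

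The conclusions belong to the theory of feedback equivalence. Triangular systems go back to Korobov \cite{Korobov}. Local linearizability was characterized by Jakubczyk and Respondek \cite{JR}; see \cite{DBE,HSM} for global versions. Bonnard \cite{Bonnard} used singular trajectories as feedback invariants. We know of no earlier characterization of linearizability by the solvability of a quasi-Riccati equation.

The proof proceeds by induction along the triangular structure. At each stage we regard the last known coordinate as a control, as in Kelley's transformation \cite{Kelley}. If the resulting curve of velocities is not straight, there is a singular arc. Near it we construct arbitrarily short extremals of large Morse index, for any running cost. Thus all the curves are straight, and the Lipschitz condition makes their directions constant. The two-input example uses a different mechanism, namely a weighted Hardy inequality that is uniform over all polynomial weights of a given degree.

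Section 2 contains the hypotheses and definitions. Section 3 bounds the index of extremals, and Section 4 studies singular arcs. The triangular structure is obtained in Section 5 and the converse theorems in Section 6. Section 7 treats the two-input example, and Section 8 lists some open questions.

\section{Preliminaries.}

Smooth means $C^\infty$, and $K$ denotes a constant that may change from line to line. For a vector field $Z$ put $\operatorname{ad}_AZ=Z_xA-A_xZ$. The \emph{Kalman distributions} of \eqref{sys} are
$$\cD_j(x)=\operatorname{span}\big\{(\operatorname{ad}_A^iBb)(x):\ 0\le i<j,\ b\in\R^m\big\},\qquad j\ge1 .$$
We use two hypotheses.

\medskip\noindent
{\bf(H1)} The map $A$ is smooth, and $|A(x)-A(\bar x)|\le L_A|x-\bar x|$ for all $x,\bar x\in\R^n$.

\medskip\noindent
{\bf(H2)} For each $j$, the dimension of $\cD_j(x)$ does not depend on $x$.

\medskip
The Lipschitz condition is the one imposed on the drift in \cite{WY}. Hypothesis (H2) is necessary for linearizability: on a connected open set where a system is linearizable by static feedback, each $\cD_j$ has constant rank and is involutive \cite{JR}. No involutivity is assumed here.

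\begin{definition}
(i) System \eqref{sys} is \emph{exactly controllable} if every state can be steered to every state in every time $\tau>0$.

(ii) It is \emph{globally feedback linearizable} if there are a diffeomorphism $\Phi$ of $\R^n$ and smooth maps $\alpha,\beta$, with $\beta(x)$ invertible, such that $z=\Phi(x)$ and $v=\alpha(x)+\beta(x)u$ turn it into a controllable linear system $\dot z=A_0z+B_0v$.

(iii) It is \emph{triangular} if there are orthonormal linear coordinates $x=(x^1,\dots,x^d)$, with $x^j\in\R^{m_j}$ and $m_1=m$, in which it reads
\begin{equation}\label{tri}
\dot x^1=a^1(x)+B^1u,\qquad \dot x^{j+1}=a^{j+1}(C_jx^j,x^{j+1},\dots,x^d),\quad 1\le j<d .
\end{equation}
Here $B^1$ is invertible, $C_j:\R^{m_j}\to\R^{m_{j+1}}$ is linear and onto, and $a^{j+1}$ is a diffeomorphism of $\R^{m_{j+1}}$ as a function of its first argument.
\end{definition}

When $m=1$, all the blocks in \eqref{tri} are scalar.

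\begin{proposition}\label{lin}
A smooth triangular system is globally feedback linearizable.
\end{proposition}

\begin{proof}
This is Korobov's construction. Choose $C_j'$ so that $x^j\mapsto(C_jx^j,C_j'x^j)$ is a linear isomorphism. Put $z^d=x^d$ and $z^j=(\dot z^{j+1},C_j'x^j)$ for $j<d$. Suppose $z^{j+1}$ is a function of $(x^{j+1},\dots,x^d)$ and a diffeomorphism in $x^{j+1}$. Then $\dot z^{j+1}$ equals $(\partial z^{j+1}/\partial x^{j+1})a^{j+1}$ plus a function of $(x^{j+1},\dots,x^d)$. Hence $z^j$ is a function of $(x^j,\dots,x^d)$ and a diffeomorphism in $x^j$.

By induction, $x\mapsto z$ is a diffeomorphism, and $v=\dot z^1$ has the form $\alpha(x)+\beta(x)u$ with $\beta$ invertible. Since $\dot z^{j+1}$ consists of the first $m_{j+1}$ components of $z^j$, the new system is a union of chains of integrators.
\end{proof}

For existence of optimal controls we need a form of coercivity that is invariant under such transformations.

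\begin{definition}\label{proper}
A running cost is \emph{proper} if it is bounded below and, for each $\rho>0$, the trajectories on $[0,\tau]$ with $\tau\le\rho$, $|X(0)|\le\rho$ and $\int_0^\tau L\,ds\le\rho$ are uniformly bounded.
\end{definition}

Under (H1), any $L\ge\delta|u|^2-K$ with $\delta>0$ is proper, by Gronwall's inequality. This covers the time-invariant smooth costs allowed in \cite{WY}. For a proper cost, the controls in Definition \ref{proper} are bounded in $L^2$. The direct method then shows that $c_\tau(x,\cdot)$ is lower semicontinuous and is attained where finite. It also shows that Problem (AQ) has an optimal control when $G$ is smooth and bounded below. By the minimum principle, each optimal control of Problem (AQ) comes from an extremal with $Y(T)=G_x(X(T))$.

\section{Variations of the Cost Functional.}

Assume (H1) throughout this section. We shift time intervals freely. Let $(X,Y)$ be an extremal on $[0,\tau]$ with control $u$. Keep $X(0)$ fixed and write $I(u)=\int_0^\tau L\,ds$. If $G$ is $C^2$ near $X(\tau)$ and $G_x(X(\tau))=Y(\tau)$, then $u$ is a critical point of $I+G(X(\tau))$. The Hessian in a direction $v\in C([0,\tau];\R^m)$ is
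\begin{equation}\label{hess}
\cQ(v)+\ip{G_{xx}X_1(\tau)}{X_1(\tau)},\qquad
\cQ(v)=\int_0^\tau h''\big[(X_1,v),(X_1,v)\big]\,ds .
\end{equation}
Here $\dot X_1=A_x(X)X_1+Bv$, $X_1(0)=0$, and $h''$ is the Hessian in $(x,u)$ of $h=L(x,u)+\ip Y{A(x)+Bu}$. This is the usual second variation; compare \cite[Proposition 4.1]{WY}.

The \emph{index} of the extremal is the largest dimension of a subspace on which $\cQ$ is negative definite. We record three elementary facts.

\begin{itemize}
\item[(F1)] If $u$ is a local minimizer of $I+G(X(\tau))$ for some $G$ as above, the index is at most $n$. Indeed, $\cQ\ge0$ on the subspace $\{X_1(\tau)=0\}$, whose codimension is at most $n$.

\item[(F2)] Extremals of index greater than $n$ form an open set. Indeed, the restriction of $\cQ$ to a finite-dimensional space depends continuously on $(X,Y)$.

\item[(F3)] A smooth change of state and control variables $(x,u)\mapsto(\Phi(x),\alpha(x)+\beta(x)u)$ carries extremals to extremals and preserves $\cQ$ on $\{X_1(\tau)=0\}$. Indeed, the Hessian at a critical point is invariant.
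\end{itemize}

\begin{proposition}\label{pR}
Let $P$ be a global solution of \eqref{qr}. Then every extremal on $[t,T]\subseteq[0,T]$ with $Y(T)=P(T,X(T))$ has index at most $n$.
\end{proposition}

\begin{proof}
Since $P_x$ is symmetric, the function
$$V(s,x)=\int_0^1\ip{P(s,rx)}x\,dr+\int_s^TH(0,P(r,0))\,dr$$
satisfies $V_x=P$ and $V_s+H(x,V_x)=0$. Take $G=V(T,\cdot)$, which is $C^2$. For any control $\tilde u$ with trajectory $\tilde X$, completing the square gives
$$J(t,x;\tilde u)=V(t,x)+\frac12\int_t^T\Big|R^{1/2}\big(\tilde u+R^{-1}(B^TP+S)\big)\Big|^2ds,$$
with the coefficients evaluated at $(s,\tilde X(s))$. Along the given extremal, $Z=Y-P(s,X)$ satisfies $|\dot Z|\le K|Z|$ by \eqref{ham} and \eqref{qr}. As $Z(T)=0$, we have $Z=0$. So the control of the extremal minimizes $J$, and (F1) applies.
\end{proof}

\begin{proposition}\label{pB}
Let $L$ be proper and let {\rm(B)} hold. Then, for $\tau\in(0,T]$, each $c_\tau(x,\cdot)$ is finite and continuous, and every extremal on $[0,\tau]$ has index at most $n$.
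\end{proposition}

\begin{proof}
Fix $x$ and $\tau$. The map $\Psi:Y(0)\mapsto X(\tau)$ is a smooth bijection from an open subset of $\R^n$ onto $\R^n$. By invariance of domain it is a homeomorphism. Hence the cost $W(y)$ of the extremal ending at $y$ is continuous, and $W\ge c_\tau(x,\cdot)$.

Given $y$, minimize $I+N|X(\tau)-y|^2$. A minimizer comes from an extremal, whose endpoint $y_N$ satisfies
$$W(y_N)+N|y_N-y|^2\le c_\tau(x,y).$$
Since $W$ is bounded below, $y_N\to y$ as $N\to\infty$. It follows that $W=c_\tau(x,\cdot)$.

The regular points of $\Psi$ are dense, by Sard's theorem and the openness of $\Psi$. At such a point, $W$ is smooth near $X(\tau)$, and the control of the extremal minimizes $I-W(X(\tau))$. The derivative of $u\mapsto X(\tau)$ is onto there, so the two Lagrange multipliers $-W_x(X(\tau))$ and $Y(\tau)$ coincide. Now (F1) bounds the index on a dense set, and (F2) extends the bound to all extremals.
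\end{proof}

The next statement is a version of the principle in \cite{BF} that uniqueness excludes shocks.

\begin{proposition}\label{pU}
Let $L$ be proper, and let $G$ be smooth and bounded below. Suppose Problem {\rm(AQ)} has only one optimal control for each initial pair. Then every extremal on $[t,T]$ with $0<t<T$ and $Y(T)=G_x(X(T))$ has index at most $n$.
\end{proposition}

\begin{proof}
Let $\mathcal O$ be the set of $(t,\xi)\in(0,T)\times\R^n$ such that the extremal ending at $(\xi,G_x(\xi))$ exists on $[t,T]$. It is open and connected. Let $\mathcal M\subseteq\mathcal O$ be the set where this extremal is optimal. The value function is upper semicontinuous, being an infimum of continuous functions. Hence $\mathcal M$ is closed in $\mathcal O$.

By assumption, $(t,\xi)\mapsto(t,X(t))$ maps $\mathcal M$ bijectively onto $(0,T)\times\R^n$. Along a convergent sequence of initial pairs, properness bounds the optimal trajectories and the $L^2$ norms of the controls. The adjoint equation then bounds $Y$. So a subsequence of the corresponding points of $\mathcal M$ converges in $\mathcal O$, and therefore in $\mathcal M$. Thus the inverse map is continuous, and $\mathcal M$ is open by invariance of domain. We conclude that $\mathcal M=\mathcal O$, and (F1) applies.
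\end{proof}

\section{Singular Arcs.}

We keep (H1). Fix $b\in\R^m\setminus\{0\}$ and consider the system with scalar control $\sigma$,
\begin{equation}\label{sub}
\dot X=A(X)+\sigma Bb .
\end{equation}

\begin{definition}
A \emph{chain} for $b$ is a list of linearly independent vectors $e_1=Bb,e_2,\dots,e_k$ with the following property. Put $F_j=\operatorname{span}\{e_1,\dots,e_j\}$. For each $j<k$ and each $x$, the map $r\mapsto A(x+re_j)-A(x)$ takes values in $F_{j+1}$ and induces a diffeomorphism from $\R$ onto $F_{j+1}/F_j$.
\end{definition}

The vector $Bb$ alone is a chain. Complete a chain to a basis, and let $(x_1,\dots,x_k,y)$ be the corresponding coordinates. For $j<k$, the velocity $\dot x_{j+1}$ depends only on $(x_j,\dots,x_k,y)$ and is a diffeomorphism of $\R$ in $x_j$. With $w=x_k$, the remaining coordinates satisfy a \emph{reduced equation}
\begin{equation}\label{red}
\dot y=a(w,y).
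\end{equation}
As in Proposition \ref{lin}, the functions $w_j=w^{(j-1)}$, $1\le j\le k$, together with $y$, are global coordinates $z$. After a feedback $v=\alpha(x)+\beta(x)\sigma$ with $\beta\ne0$, system \eqref{sub} becomes
\begin{equation}\label{nf}
\dot w_j=w_{j+1}\quad(j<k),\qquad \dot w_k=v,\qquad \dot y=a(w_1,y).
\end{equation}
In particular, every smooth solution $(w,y)$ of \eqref{red} comes from a smooth trajectory of \eqref{sub}.

We call an equation of the form \eqref{red} \emph{straight} if $a_{ww}\in\R a_w$ at every point, and \emph{curved} otherwise. The same words are used for the chain. Thus a chain is straight when
\begin{equation}\label{straight}
A_{xx}(x)(e_k,e_k)\in F_k+\R A_x(x)e_k\qquad\text{for all }x .
\end{equation}

A smooth solution $(\bar w,\bar y)$ of \eqref{red} on an open interval will be called a \emph{barrier} if each point $(\bar w(t_0),\bar y(t_0))$ has a neighborhood $\mathcal N$ with the following property. For every small $\tau>0$ there is $\mu\ne0$ such that
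$$\ip\mu{y(t_0+\tau)-\bar y(t_0+\tau)}\ge0$$
for all solutions $(w,y)$ that stay in $\mathcal N$, have $w$ continuous, and satisfy $y(t_0)=\bar y(t_0)$.

The phenomena in the next two lemmas are well known; see \cite{BC,Trelat}. We prove the versions we need.

\begin{lemma}\label{arc}
If \eqref{red} is curved, then on an interval around $0$ there are smooth $\bar w,\bar y,\mu$ with
\begin{equation}\label{sing}
\dot{\bar y}=a,\qquad\dot\mu=-a_y^T\mu,\qquad\ip\mu{a_w}=0,\qquad\ip\mu{a_{ww}}>0,
\end{equation}
where $a$ and its derivatives are evaluated at $(\bar w,\bar y)$. The pair $(\bar w,\bar y)$ is a barrier.
\end{lemma}

\begin{proof}
At some point there is a vector $\mu$ satisfying the last two conditions. Solve $\ip\mu{a_w(w,y)}=0$ for $w$ by the implicit function theorem, and substitute into the first two equations. This gives \eqref{sing}.

Put $\kappa=\ip\mu{a_{ww}}(t_0)$, $\Delta w=w-\bar w$ and $\Delta y=y-\bar y$. For a small ball $\mathcal N$ and small $\tau$, Taylor's formula and \eqref{sing} give
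$$\frac d{ds}\ip\mu{\Delta y}=\big\langle\mu,\ a(w,y)-a(\bar w,\bar y)-a_w\Delta w-a_y\Delta y\big\rangle\ge\frac\kappa4|\Delta w|^2-K|\Delta y|^2 .$$
Gronwall's inequality gives $\int|\Delta y|^2\le K\tau^2\int|\Delta w|^2$ over $[t_0,t_0+\tau]$. Integration proves the claim.
\end{proof}

\begin{lemma}\label{jump}
Let $m=1$ and let $L$ be proper. Suppose some linear coordinates $w,y$ of the state satisfy an equation \eqref{red}, and some smooth trajectory $\bar X$ projects onto a barrier. Then, for any $t_0$ and all small $\tau>0$, the function $c_\tau(\bar X(t_0),\cdot)$ is discontinuous at $\bar X(t_0+\tau)$.
\end{lemma}

\begin{proof}
Choose a ball of radius $\rho$ around $\bar X(t_0)$ that projects into $\mathcal N$. On it, $L\ge\delta u^2-K$ for some $\delta>0$. A trajectory from the center that leaves the ball within time $\tau$ satisfies $\rho\le K\tau+K\sqrt\tau\|u\|_{L^2}$, the norm being taken up to the exit time. Since $L$ is bounded below, its cost is at least $1/(K\tau)-K$ for small $\tau$.

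By the barrier property, there are targets arbitrarily close to $\bar X(t_0+\tau)$ that can be reached only by such trajectories. But $\bar X$ itself costs at most $K\tau$.
\end{proof}

The singular arc need not be an extremal of \eqref{ham}, so it does not directly contradict (R). We now attach to it a very large multiplier of the sign opposite to $\mu$. The resulting extremal follows the arc long enough to acquire a large index. Quadratic forms related to the one below appear in the study of small-time controllability \cite{BM}.

\begin{proposition}\label{index}
Suppose $b$ has a curved chain. Then, for every running cost, system \eqref{sub} has extremals of arbitrarily short duration and of index greater than $n$.
\end{proposition}

\begin{proof}
We work with \eqref{nf}. The running cost still has the form $L=Q(z)+S(z)v+\frac12R(z)v^2$ with $R>0$. Write the costate as $(p_1,\dots,p_k,q)$. Then $v=-(p_k+S)/R$, and
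$$\dot p_1=-L_{w_1}-\ip q{a_w},\qquad \dot p_j=-L_{w_j}-p_{j-1}\quad(j>1),\qquad \dot q=-L_y-a_y^Tq .$$
Take $\bar w,\bar y,\mu$ from Lemma \ref{arc}, and let $\bar z,\bar v$ be the corresponding trajectory and control. Put $\kappa=\ip\mu{a_{ww}}(0)$. Introduce the time $r=s/\e$ and new unknowns by
\begin{gather*}
w_j=\bar w_j+\e^{k+1-j}\omega_j,\qquad y=\bar y+\e^{k+1}\eta,\\
p_j=\e^{j-k}\pi_j,\qquad q=-\e^{-2k}\big(\mu+\e^{k+1}\nu\big).
\end{gather*}
The terms with negative powers of $\e$ cancel by \eqref{sing}. With primes denoting derivatives in $r$, the optimality system becomes
$$\begin{aligned}
\omega_j'&=\omega_{j+1}\quad(j<k),&\qquad \omega_k'&=-(\pi_k+S_0)/R_0-\bar v(0)+O(\e),\\
\pi_1'&=\kappa\omega_1+O(\e),&\pi_j'&=-\pi_{j-1}+O(\e)\quad(j>1),\\
\eta'&=a_w\omega_1+O(\e),&\nu'&=-a_{yw}^T\mu(0)\,\omega_1+O(\e).
\end{aligned}$$
Here $R_0,S_0,a_w,a_{yw}$ are values at $\bar z(0)$, and the errors are uniform when $r$ and the unknowns stay bounded. The limiting system is affine. So, for any fixed $M$ and all small $\e$, the solution with zero initial data exists on $[0,M]$ and is bounded independently of $\e$. We obtain an extremal on $[0,M\e]$ along which $v$ is bounded, $z=\bar z(0)+O(\e)$, and $\e^{2k}q=-\mu(0)+O(\e)$.

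For $\varphi\in C_c^\infty(0,M)$, vary the control in the direction $\varphi^{(k)}(s/\e)$. The variation of $w_1$ is $\e^k\varphi(s/\e)$, that of each $w_j$ is $O(\e)$, and that of $y$ is $O(\e^{k+1})$. The second variation is the integral of the Hessian of $L+\ip qa$ on these variations. It equals
$$\e\Big[\int_0^M\big(R_0|\varphi^{(k)}|^2-\kappa\varphi^2\big)\,dr+O(\e)\Big].$$
Take a $(2n+1)$-dimensional subspace of $C_c^\infty(0,1)$ and dilate it to $(0,M)$. For large $M$, the integral is negative definite on the dilated space. Fix such an $M$ and then take $\e$ small. The variations with zero terminal state form a subspace of dimension at least $n+1$. By (F3), $\cQ$ is negative definite on the corresponding subspace in the original variables.
\end{proof}

\section{Triangular Structure.}

We now show that straightness forces the form \eqref{tri}. The first lemma is a smooth version of the fundamental theorem of affine geometry.

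\begin{lemma}\label{lines}
Let $g:\R^p\to\R^q$ be smooth, of constant rank $r\ge1$, and suppose $g''(\xi)(e,e)\in\R g'(\xi)e$ for all $\xi,e$. If $r\ge2$, then $g$ is affine. If $r=1$, then $g(\xi)=g_0+\psi(\ip\ell\xi)f$ with $\ell,f\ne0$ and $\psi'$ nowhere zero.
\end{lemma}

\begin{proof}
Let $r\ge2$. At a given point, the linear forms $l_i(e)=g_i'e$ and the quadratic forms $q_i(e)=g_i''(e,e)$ satisfy $q_il_j=q_jl_i$. Two of the $l_i$ are independent. Hence $q_i=2\omega l_i$ for all $i$, with a unique linear form $\omega$ that depends smoothly on $\xi$. By polarization,
$$\partial_e\partial_{e'}g=\omega(e)\,\partial_{e'}g+\omega(e')\,\partial_eg .$$
Suppose $\partial_eg$ and $\partial_{e'}g$ are independent. Comparing the coefficients of $\partial_{e'}g$ in $\partial_{e'}\partial_e\partial_eg=\partial_e\partial_e\partial_{e'}g$ gives
$$\partial_e[\omega(e)]=\omega(e)^2 .$$
By continuity this holds for all $e$ and $\xi$. The only solution of $\theta'=\theta^2$ on the whole real line is zero. So $\omega=0$ and $g$ is affine.

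Let $r=1$. All second derivatives of $g$ lie in the range of $g'$, so this range is constant. Thus $g=g_0+\phi f$, where $\phi$ is a scalar function without critical points. The hypothesis says that $\phi''$ vanishes on $\ker\phi'$. The level sets of $\phi$ are therefore closed hypersurfaces with zero second fundamental form. Their components are hyperplanes, which are parallel because they are disjoint.
\end{proof}

\begin{lemma}\label{onto}
Let {\rm(H1)} hold and let \eqref{sys} be exactly controllable. Let $\xi,\eta$ be two disjoint nonempty groups of orthonormal coordinates of the state such that $\dot\eta=g(\xi,\eta)$. Suppose that, for each $\eta$, the range of $g(\cdot,\eta)$ lies in a line. Then there is a unit vector $f$ such that
$$g(\xi,\eta)=g_0(\eta)+\psi(\xi,\eta)f,\qquad g_0(\eta)\perp f,$$
and every $\psi(\cdot,\eta)$ maps onto $\R$.
\end{lemma}

\begin{proof}
Write $g(\xi,0)=g_0+\psi(\xi)f$ with $|f|=1$ and $g_0\perp f$. Suppose $\psi$ is bounded above. Steer $\eta$ from $0$ to $f$ in time $\tau$, and put $M=\max|\eta|\ge1$. By (H1), the component of $\dot\eta$ orthogonal to $f$ has norm at most $K+L_AM$, and $\ip f{\dot\eta}\le K+L_AM$. Integrating the last inequality over $[0,s]$ and over $[s,\tau]$ bounds $|\ip f{\eta(s)}|$ by $\tau(K+L_AM)$. Hence $M\le2\tau(K+L_AM)$, which is impossible for small $\tau$. In the same way $\psi$ is not bounded below.

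For any $\eta$, the difference $g(\cdot,\eta)-g(\cdot,0)$ is bounded, by (H1). So the line containing the range of $g(\cdot,\eta)$ is parallel to $f$, and the range is unbounded in both directions.
\end{proof}

\subsection{Constant rank case.}

\begin{proposition}\label{struct}
Let {\rm(H1)--(H2)} hold and let \eqref{sys} be exactly controllable. If every chain, for every $b\ne0$, is straight, then the system is triangular. Moreover, $a^{j+1}$ is affine in its first argument whenever $m_{j+1}\ge2$.
\end{proposition}

\begin{proof}
Put $E_0=\{0\}$. We construct subspaces $E_1\subsetneq E_2\subsetneq\cdots$, and denote by $U_j$ the orthogonal complement of $E_{j-1}$ in $E_j$. The block $x^j$ will be the component of $x$ in $U_j$. At stage $k$ we require the following.
\begin{itemize}
\item[(a)] $\cD_j(x)=E_j$ for all $x$ and $j\le k$, and the equations for $x^1,\dots,x^k$ have the asserted form.
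\item[(b)] There is a linear surjection $M_k:\R^m\to U_k$ such that every $b$ with $M_kb\ne0$ has a chain $e_1,\dots,e_k$ in $E_k$ with $e_k-M_kb\in E_{k-1}$.
\end{itemize}
For $k=1$ take $E_1=B\R^m$ and $M_1=B$.

Suppose stage $k$ has been reached and $E_k\ne\R^n$. A vector field with values in a fixed subspace has its derivatives in that subspace. Hence
\begin{equation}\label{next}
\cD_{j+1}(x)=E_j+A_x(x)E_j,\qquad 1\le j\le k .
\end{equation}
In particular $A_xE_{k-1}\subseteq E_k$. So the component of $A$ in $E_k^\perp$ is a function $g(\xi,\eta)$ of $\xi=x^k\in U_k$ and $\eta\in E_k^\perp$ alone. By \eqref{next} and (H2), $g_\xi$ has constant rank $r$. Lemma \ref{onto} excludes $r=0$. Apply \eqref{straight} to the chains in (b) and project onto $E_k^\perp$. Since $M_k$ is onto, we obtain
$$g_{\xi\xi}(e,e)\in\R g_\xi e\qquad\text{for all }e\in U_k .$$

If $r\ge2$, Lemma \ref{lines} gives $g=g_0(\eta)+C(\eta)\xi$. The difference $g(\xi,\eta)-g(\xi,0)$ is bounded in $\xi$, so $C(\eta)$ is a constant matrix $C$.

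If $r=1$, Lemmas \ref{lines} and \ref{onto} give $g=g_0(\eta)+\psi(\ip{\ell(\eta)}\xi,\eta)f$, where each $\psi(\cdot,\eta)$ is a diffeomorphism of $\R$. The map $g(\cdot,\eta)$ is constant on $\ell(\eta)^\perp$, so $g(\cdot,0)$ is bounded there. Thus $\ell(\eta)$ is parallel to $\ell=\ell(0)$, and we may take $\ell(\eta)=\ell$. Put $C=f\ell^T$.

In both cases set $U_{k+1}=CU_k$, $E_{k+1}=E_k\oplus U_{k+1}$ and $M_{k+1}=CM_k$. Then (a) holds at stage $k+1$.

To check (b), let $M_{k+1}b\ne0$ and take the chain of $b$ from stage $k$. Consider the curve
$$\gamma_x(\theta)=A(x+\theta e_k)\pmod{F_k},\qquad\theta\in\R .$$
Its projection onto $E_k^\perp$ is a diffeomorphism onto a whole line with direction $M_{k+1}b$. In particular $\gamma_x'\ne0$. By \eqref{straight}, $\gamma_x''$ is parallel to $\gamma_x'$. Hence $\gamma_x$ is itself a diffeomorphism onto a whole line. Two curves $\gamma_x$ and $\gamma_{\bar x}$ stay at bounded distance, by (H1), so all these lines are parallel. Choose $e_{k+1}$ representing their direction, with $e_{k+1}-M_{k+1}b\in E_k$. This extends the chain and proves (b).

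The induction stops when $E_k=\R^n$.
\end{proof}

\subsection{Analytic case.}

For one input and an analytic drift, a triangular form can be obtained without (H2).

\begin{theorem}\label{analytic}
Let $m=1$, let {\rm(H1)} hold, and let $A$ be real analytic. Suppose that, for some proper running cost, $c_\tau(x,\cdot)$ is finite and continuous for all $x$ and all $\tau\in(0,T]$. Then, in suitable orthonormal coordinates, the system reads
$$\dot x_1=a_1(x)+|B|u,\qquad\dot x_{j+1}=a_{j+1}(x_j,\dots,x_n),\quad1\le j<n,$$
where each $a_{j+1}$ is a bijection of $\R$ as a function of $x_j$. In particular, it is locally feedback linearizable on an open dense set.
\end{theorem}

\begin{proof}
Finiteness of the transfer cost gives exact controllability. Suppose the equations for $x_1,\dots,x_k$ have the stated form, with $k<n$, and the other coordinates satisfy \eqref{red} with $w=x_k$. This is true for $k=1$.

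We first show that \eqref{red} has no barrier. Given a smooth solution of \eqref{red}, solve $a_{j+1}(x_j,\dots)=\dot x_{j+1}$ successively for $j=k-1,\dots,1$. At each step there is a unique continuous solution $x_j(s)$. By analyticity, there is a least $i\ge1$ such that $\partial_{x_j}^ia_{j+1}$ does not vanish identically along it. The implicit function theorem, applied to $\partial_{x_j}^{i-1}(a_{j+1}-\dot x_{j+1}(s))=0$, shows that $x_j$ is smooth on a subinterval. So part of the given solution comes from a smooth trajectory. By Lemma \ref{jump}, it cannot be a barrier.

By Lemma \ref{arc}, equation \eqref{red} is straight. Each analytic curve $a(\cdot,y)$ therefore lies in a line. Lemma \ref{onto} gives $a=g_0(y)+\psi(w,y)f$, with $\psi$ analytic and every $\psi(\cdot,y)$ onto. It remains to prove that $\psi(\cdot,y)$ is monotone. We can then take $x_{k+1}=\ip fy$ and continue the induction.

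Suppose $\psi_w(\cdot,y)$ changes sign for some $y$. Among all sign-changing zeros, choose $(w_0,y_0)$ of least order $i$. Near it, the equation $\partial_w^i\psi=0$ defines an analytic graph $w=W(y)$. For every $y$ near $y_0$, the function $\psi_w(\cdot,y)$ changes sign near $w_0$. By minimality of $i$, it can do so only at $W(y)$. After replacing $f$ by $-f$ if necessary, we thus have
$$\theta:=\psi(w,y)-\psi(W(y),y)\ge0\qquad\text{near }(w_0,y_0).$$
Let $\dot{\bar y}=a(W(\bar y),\bar y)$ with $\bar y(0)=y_0$, and put $\bar w=W(\bar y)$. For a nearby solution with $y(t_0)=\bar y(t_0)$, the difference $\Delta y$ has derivative $\theta f+O(|\Delta y|)$. Hence $|\Delta y|\le K\int\theta\,ds$ on $[t_0,t_0+\tau]$, and
$$\ip f{\Delta y(t_0+\tau)}\ge(1-K\tau)\int_{t_0}^{t_0+\tau}\theta\,ds\ge0$$
for small $\tau$. So $(\bar w,\bar y)$ is a barrier, a contradiction.

Finally, the derivatives $\partial a_{j+1}/\partial x_j$ are all nonzero on an open dense set. There the construction of Proposition \ref{lin} works locally.
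\end{proof}

\section{Quasi-Riccati Equation.}

We can now characterize the single-input systems to which Kalman's theory extends.

\begin{theorem}\label{main}
Let $m=1$, let {\rm(H1)--(H2)} hold, and let $T>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The system is exactly controllable, and {\rm(R)} holds for some running cost.
\item[\rm(ii)] Property {\rm(B)} holds for some proper running cost.
\item[\rm(iii)] For some proper running cost, $c_\tau(x,\cdot)$ is finite and continuous for all $x$ and all $\tau\in(0,T]$.
\item[\rm(iv)] The same holds for every proper running cost.
\item[\rm(v)] The system is triangular.
\item[\rm(vi)] The system is globally feedback linearizable.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), Proposition \ref{pR} shows that all extremals of duration at most $T$ have index at most $n$. By Proposition \ref{index}, every chain is straight. Under (iii), the system is exactly controllable, and every chain is straight by Lemmas \ref{arc} and \ref{jump}. In either case Proposition \ref{struct} gives (v).

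Next, (v) implies (vi) by Proposition \ref{lin}, and (ii) implies (iii) by Proposition \ref{pB}. Since $\frac12u^2$ is proper, (iv) implies (iii).

Assume (vi). The system is then exactly controllable. Take
$$L(x,u)=\tfrac12|\alpha(x)+\beta(x)u|^2 .$$
In the variables $(z,v)$ this is $\frac12v^2$, so it is proper. For $\theta\in\R^n$, the function
$$V(t,x)=\ip\theta{e^{(T-t)A_0}\Phi(x)}-\frac12\int_t^T\big|B_0^Te^{(T-s)A_0^T}\theta\big|^2ds$$
solves $V_t+H(x,V_x)=0$. Its gradient is a global solution of \eqref{qr} with $P(T,y)=\Phi_x(y)^T\theta$. This proves (i). In the variables $z$, the optimality system is linear, and its boundary value problem reduces to inverting the controllability Gramian. This proves (ii).

Finally, let $L$ be any proper running cost. Then $c_\tau(x,\cdot)$ is finite and lower semicontinuous. Using the Gramian, a trajectory ending at $y$ can be made to end at a nearby $\bar y$ by changing $v$ by $O(|\bar y-y|)$. This changes $X$ little in the uniform norm and $u$ little in $L^2$. So $c_\tau(x,\cdot)$ is also upper semicontinuous, which proves (iv).
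\end{proof}

Conditions (v) and (vi) do not involve $T$, so the other conditions are independent of the horizon as well. The running cost constructed in the proof need not satisfy the growth conditions of \cite{WY}.

For a system that is not triangular, neither a short horizon nor a heavy control weight removes the obstruction.

\begin{corollary}\label{shock}
Let $m=1$ and let {\rm(H1)--(H2)} hold. Suppose the system is exactly controllable and not triangular. Then, for every proper running cost and every $T>0$, there is $\theta\in\R^n$ with the following properties for $G(x)=\frac12|x-\theta|^2$. Equation \eqref{qr} has no global solution with $P(T,\cdot)=G_x$, and Problem {\rm(AQ)} has at least two optimal controls for some initial pair.
\end{corollary}

\begin{proof}
By Propositions \ref{struct} and \ref{index}, there is an extremal on some $[t,T]$, $0<t<T$, with index greater than $n$. Put $\theta=X(T)-Y(T)$ and apply Propositions \ref{pR} and \ref{pU}.
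\end{proof}

\begin{example}
For $\e\ne0$, consider
$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2+\e\sin x_1 .$$
Hypotheses (H1)--(H2) hold. Restricted to the three-dimensional family of minimum-energy controls for $\e=0$, the endpoint map is an affine isomorphism plus a bounded continuous map. By Brouwer's theorem, the system is exactly controllable. The distribution $\cD_2$ is spanned by $\partial_1$ and $\partial_2+\e\cos x_1\,\partial_3$, and is not involutive. So Corollary \ref{shock} applies, however small $\e$ is. If $\sin x_1$ is replaced by $\sin x_2$ and $|\e|<1$, the system is triangular and has all the properties in Theorem \ref{main}.
\end{example}

Kalman's theorem holds for every control weight. In that form it has a converse for any number of inputs.

\begin{theorem}\label{multi}
Let {\rm(H1)--(H2)} hold and let \eqref{sys} be exactly controllable. Fix $T>0$ and a smooth function $Q$ that is bounded below. Suppose that, for every constant matrix $R>0$, the running cost $Q(x)+\frac12\ip{Ru}u$ has property {\rm(R)} or property {\rm(B)}. Then the system is triangular, and hence globally feedback linearizable.
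\end{theorem}

\begin{proof}
By Proposition \ref{struct}, it suffices to show that every chain is straight. Suppose $b$ has a curved chain, where we may assume $|b|=1$. Apply Proposition \ref{index} to \eqref{sub} with the cost $Q+\frac12\sigma^2$. We get an extremal $(X,Y)$ on $[0,\tau]$, $\tau<T$, such that
\begin{equation}\label{form}
\int_0^\tau\Big(\sigma^2+Q_{xx}(X_1,X_1)+\ip Y{A_{xx}(X_1,X_1)}\Big)ds
\end{equation}
is negative definite on an $(n+1)$-dimensional space of functions $\sigma$. Here $\dot X_1=A_xX_1+\sigma Bb$ and $X_1(0)=0$.

For the full system take $R_\e=bb^T+\e^{-1}(I-bb^T)$. The Hamiltonian is
$$Q(x)+\ip p{A(x)}-\tfrac12\ip p{Bb}^2-\tfrac\e2\big|(I-bb^T)B^Tp\big|^2 .$$
As $\e\to0$, its extremal with the same initial data converges uniformly to $(X,Y)$ on $[0,\tau]$. On directions $v=\sigma b$, its second variation is \eqref{form} evaluated along the perturbed extremal. So its index exceeds $n$ for small $\e$. This contradicts Proposition \ref{pR} or Proposition \ref{pB}.
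\end{proof}

Theorem \ref{multi} is not an equivalence. Its hypotheses also force the affine dependence stated in Proposition \ref{struct}, which a linearizable system need not have.

\section{A System with Two Inputs.}

We now show that, with two inputs, a single running cost does not force linearizability. Consider
\begin{equation}\label{ex}
\xi^{(55)}=u_1,\qquad\eta^{(55)}=u_2,\qquad\dot\zeta=\xi+\sin\dot\eta .
\end{equation}
The state is $(\xi,\dots,\xi^{(54)},\eta,\dots,\eta^{(54)},\zeta)\in\R^{111}$; we have not tried to minimize the dimension. With $\omega=\xi^{(54)}$ and a constant $\Lambda>0$, take the convex running cost
\begin{equation}\label{excost}
L=\tfrac12|u|^2+Q,\qquad Q=\tfrac12F^2,\qquad F=\sqrt{1+\omega^2}+\Lambda\sum_{j=1}^{54}|\eta^{(j)}|^2 .
\end{equation}
The only source of nonconvexity is the term $N\sin\dot\eta$, where $N$ is the multiplier of $\zeta$. A large $N$ also drives $\xi$, and this makes $F$ large on average. The next two lemmas show that the resulting convexity of $Q$ is enough, uniformly in the extremal and the horizon.

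For real numbers $a\le b$, write
$$d(s)=\min\{|s-a|,|s-b|\},\qquad D(s)=\max\{|s-a|,|s-b|\}.$$

\begin{lemma}\label{hardy}
There is an absolute constant $K$ such that, if $0\le b-a\le1$ and $h\in C_c^\infty(\R)$, then
$$\int h^2\,ds\le K\cE,\qquad \cE=\sum_{j=28}^{33}\int d^{38}D^{18}|h^{(j)}|^2\,ds .$$
\end{lemma}

\begin{proof}
We use Hardy's inequality in the form
$$\int_0^\rho s^{2i}f^2\,ds\le4\int_0^\rho s^{2i+2}|f'|^2\,ds\qquad(i\ge0,\ f(\rho)=0).$$
Since $D\ge d$, twenty-eight applications bound the integral of $h^2$ over $\R\setminus(a,b)$ by $K\cE$.

For the interval $(a,b)$, rescale so that $a=0$ and $b=1$. The left side acquires the factor $b-a$. The $j$th term of $\cE$ acquires the factor $(b-a)^{57-2j}\ge b-a$. So it suffices to treat the rescaled case, in which $D\ge\frac12$. Call a quantity \emph{controlled} if its square is at most $K\cE$.

Outside $(0,1)$, nineteen applications of Hardy's inequality control the $L^2$ norm of $h^{(14)}$. The $L^2$ norm of $h$ is controlled there too. By the Sobolev inequality, $h^{(j)}(0)$ and $h^{(j)}(1)$ are controlled for $j\le13$.

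Let $q$ be the Taylor polynomial of $h$ of degree $32$ at $\frac12$. Nineteen applications of Hardy's inequality on each half of $(0,1)$ control the $L^2$ norm of $(h-q)^{(14)}$. Hence $\|h-q\|_{H^{14}(0,1)}$ is controlled. It follows that $q^{(j)}(0)$ and $q^{(j)}(1)$ are controlled for $j\le13$. The Sobolev inequality on $[\frac14,\frac34]$ controls $q^{(j)}(\frac12)=h^{(j)}(\frac12)$ for $28\le j\le32$.

These $33$ numbers determine $q$ linearly. Indeed, if they all vanish, then $q$ has degree at most $27$ and has $28$ zeros counted with multiplicity. Therefore the norms of $q$ and $h$ in $L^2(0,1)$ are controlled.
\end{proof}

\begin{lemma}\label{weight}
There is an absolute constant $K_0$ with the following property. Let $F\ge0$ be continuous on $[0,\tau]$, and let $\pi$ be a polynomial whose $54$th derivative is the constant $-N$. Suppose
\begin{equation}\label{test}
\Big|\int_0^\tau\pi\varphi\,ds\Big|\le\int_0^\tau F\big(|\varphi|+|\varphi''|\big)\,ds
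\end{equation}
for all complex $\varphi\in W^{2,\infty}$ with compact support in $(0,\tau)$. Then
$$|N|\int_0^\tau h^2\,ds\le K_0\int_0^\tau F\sum_{j=0}^{53}|h^{(j)}|^2\,ds\qquad\text{for all }h\in H_0^{54}(0,\tau).$$
\end{lemma}

\begin{proof}
We may assume $N\ne0$ and $h\in C_c^\infty(0,\tau)$. Using a partition $\sum\chi_i^2=1$ by translates of one cutoff function, we may also assume that $h$ is supported in the interior of a closed interval $\mathcal I$ of length $1$.

Let $s_1,\dots,s_{54}$ be the complex roots of $\pi$, and let $r_i$ be the point of $\mathcal I$ nearest to $s_i$. Then $|s-s_i|\ge|s-r_i|$ for $s\in\mathcal I$. Number the roots so that $r_1\le\dots\le r_{54}$, and divide them into three consecutive blocks of $18$. Put $a=r_{18}$ and $b=r_{37}$. These points divide $\mathcal I$ into three open intervals, some possibly empty, which correspond in order to the three blocks.

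Fix one of the intervals, $\mathcal J$. Write $\pi=-\frac N{54!}\pi_1\pi_2$, where $\pi_1$ is monic and has the corresponding block as its roots. On $\mathcal J$, each root of $\pi_2$ is at distance at least $d(s)$ from $s$, and eighteen of them are at distance at least $D(s)$. Thus
$$\big|(1/\pi_2)^{(i)}\big|\le Kd^{-18-i}D^{-18},\qquad 0\le i\le2 .$$
Put $\psi=d^{38}D^{18}$ if $\mathcal J$ is one of the outer intervals, and $\psi=(dD)^{38}(b-a)^{-20}$ if it is the middle one. On $\mathcal J$, the function $\psi$ is a polynomial comparable to $d^{38}D^{18}$, and $|\psi^{(i)}|\le Kd^{38-i}D^{18}$ for $i\le20$.

Let $g$ be any derivative of $h$, and define
$$\varphi=\frac{(\psi g^2)^{(18)}}{\pi_2}\ \text{ on }\mathcal J,\qquad\varphi=0\ \text{ elsewhere}.$$
Since $d\le1$ on $\mathcal I$, the Leibniz rule gives
$$|\varphi^{(i)}|\le Kd^{2-i}\sum_{j=0}^{20}|g^{(j)}|^2,\qquad0\le i\le2 .$$
In particular $\varphi$ is admissible in \eqref{test}. Eighteen integrations by parts give $\int\pi\varphi=-\frac{18!}{54!}N\int_{\mathcal J}\psi g^2$. Adding the estimates for the three intervals, we obtain
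$$|N|\int d^{38}D^{18}g^2\,ds\le K\int F\sum_{j=0}^{20}|g^{(j)}|^2\,ds .$$
Take $g=h^{(28)},\dots,h^{(33)}$ and apply Lemma \ref{hardy}.
\end{proof}

\begin{theorem}\label{two}
System \eqref{ex} is analytic, satisfies {\rm(H1)--(H2)}, and is exactly controllable. It is not linearizable by static feedback on any open set. For the running cost \eqref{excost} with $\Lambda\ge K_0/2$, properties {\rm(R)} and {\rm(B)} hold for every $T>0$, and $c_\tau(x,y)$ is smooth on $(0,\infty)\times\R^n\times\R^n$.
\end{theorem}

\begin{proof}
\emph{Step 1. The system.} The drift is analytic and globally Lipschitz. For $j\le54$, the distribution $\cD_j$ is constant, and $\cD_{54}$ is spanned by the coordinate directions other than $\xi,\eta,\zeta$. Next,
$$\cD_{55}=\cD_{54}+\operatorname{span}\{\partial_\xi,\ \partial_\eta+\cos\dot\eta\,\partial_\zeta\},\qquad\cD_{56}=\R^n .$$
So (H2) holds. The bracket of $\partial_{\dot\eta}$ and $\partial_\eta+\cos\dot\eta\,\partial_\zeta$ is $-\sin\dot\eta\,\partial_\zeta$. Hence $\cD_{55}$ is not involutive on any open set, which excludes linearization.

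To join two states in a given time, first choose $\eta$ with the prescribed derivatives at both ends. Then choose $\xi$ with the prescribed derivatives and the required integral. The same argument shows that the linearized system along any trajectory is controllable on every interval.

\emph{Step 2. Every extremal is optimal.} Take an extremal on $[0,\tau]$, and let $N$ be the $\zeta$-component of $Y(\tau)$. The extremal is a critical point of
\begin{equation}\label{lagr}
\int_0^\tau\Big(\tfrac12|u|^2+Q+N(\xi+\sin\dot\eta)\Big)ds
\end{equation}
under variations of $\xi$ and $\eta$ in $H_0^{55}(0,\tau)$. Varying $\xi$ shows that $\pi=Q_\omega-\ddot\omega$ satisfies $\pi^{(54)}=-N$. Since $|Q_\omega|\le F$ and $|\omega|\le F$, condition \eqref{test} holds with $F$ evaluated along the extremal.

Let $\tilde u$ be another control with the same endpoints, and put $h=\dot{\tilde\eta}-\dot\eta\in H_0^{54}(0,\tau)$. The integral of $\xi+\sin\dot\eta$ is the same for both trajectories. By convexity,
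$$Q(\tilde X)-Q(X)\ge F(X)\big(F(\tilde X)-F(X)\big)\ge\ip{Q_x(X)}{\tilde X-X}+\Lambda F(X)\sum_{j=0}^{53}|h^{(j)}|^2 .$$
The Taylor remainder of the sine is at most $h^2/2$ in absolute value, and the first variation of \eqref{lagr} vanishes. Lemma \ref{weight} therefore gives
\begin{align*}
I(\tilde u)-I(u)&\ge\frac12\int_0^\tau|\tilde u-u|^2ds+\Lambda\int_0^\tau F\sum_{j=0}^{53}|h^{(j)}|^2ds-\frac{|N|}2\int_0^\tau h^2ds\\
&\ge\frac12\int_0^\tau|\tilde u-u|^2ds .
\end{align*}
So $u$ is the only optimal control for its endpoints. The same lemma, applied to \eqref{hess}, gives
\begin{equation}\label{pos}
\cQ(v)\ge\int_0^\tau|v|^2ds\qquad\text{whenever }X_1(\tau)=0 .
\end{equation}

\emph{Step 3. Properties {\rm(B)} and {\rm(R)}.} Problem (AQ)$_0$ has an optimal control for all data. By Step 1, the endpoint map is a submersion there. So this control comes from an extremal, and its multiplier is unique. Together with Step 2, this proves (B).

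Let $(X_1,Y_1)$ solve the linearization of \eqref{ham} with $X_1(0)=X_1(\tau)=0$, and put $v=-B^TY_1$. Integration by parts gives $\cQ(v)=-\ip{Y_1}{X_1}\big|_0^\tau=0$. By \eqref{pos}, $v=0$, and hence $X_1=0$. Controllability of the linearized system then gives $Y_1=0$. Thus the bijection
$$(\tau,X(0),Y(0))\mapsto(\tau,X(0),X(\tau))$$
is a diffeomorphism onto $(0,\infty)\times\R^n\times\R^n$. It follows that $c$ is smooth. The first variation formula gives $\partial_xc_\tau(x,y)=Y(0)$ and $\partial_\tau c_\tau(x,y)=H(x,Y(0))$.

Finally, let $y,\lambda$ be given. Follow the extremal starting at $(y,\lambda)$ for a short time $\e>0$, and call its endpoint $\bar y$. Then
$$P(t,x)=\partial_xc_{T+\e-t}(x,\bar y)$$
is a global solution of \eqref{qr} with $P(T,y)=\lambda$. This proves (R).
\end{proof}

\section{Concluding Remarks.}

Under (H1)--(H2), an exactly controllable single-input system has a global Riccati theory, in the sense of (R), only when it is equivalent to a linear one. With two inputs this is no longer so. The contrast resembles a theorem of Charlet, L\'evine and Marino \cite{CLM}, by which dynamic feedback enlarges the class of linearizable systems only when there are several inputs. The following questions remain open.

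\medskip
(i) Which systems with several inputs have property (R) for some running cost? All trajectories of \eqref{ex} are parametrized by the two functions $\eta$ and $\zeta$. Is some form of dynamic linearizability necessary?

\medskip
(ii) What remains true when $A$ is not globally Lipschitz, when $B$ depends on the state, or when the data depend on time? The construction in Proposition \ref{index} is local, but Section 5 relies on the Lipschitz bound.

\medskip
(iii) Can (B) in Theorem \ref{main} be replaced by existence and uniqueness of optimal controls for Problem (AQ)$_0$? Our argument does not cover this, because such controls may be singular and need not come from \eqref{ham}.

\end{document}
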